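# Second Moments Suffice: A Short Proof of the UEP Regret Bound for Non-stationary Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

UEP is an index policy for non-stationary bandits that mixes a sliding-window average with a learned prediction. Under assumptions on prediction error and exploration, its main theorem bounds the expected regret by $O(K^{(3d+2)/(2d+1)}T^{(d+1)/(2d+1)}\sqrt{\log(KT)})$. We prove this theorem in a few lines. The optimal mixture has mean squared error no larger than that of the predictor, and second moments already control the regret. The proof needs no concentration inequality, confidence event or analysis of the window average. It gives the sharper bound $O\big((\sqrt K+\sqrt{\log(KT)})(KT)^{(d+1)/(2d+1)}\big)$. A separate short argument extends the bound to arbitrary data-dependent weights in $[0,1]$.

## 1 Introduction

In a multi-armed bandit (MAB), a learner repeatedly chooses one of $K$ arms and sees only the reward of that arm. When the mean rewards drift, old observations become misleading, and a common remedy is to average over a recent window (Garivier & Moulines, 2011). The paper *UEP: Unifying Estimation and Prediction for Non-stationary Multi-armed Bandits*, cited below as [UEP], combines such an average with a forecast. It weights the two so as to minimize the mean squared error (MSE).

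The regret proof in [UEP] follows the usual route for optimistic algorithms. It bounds the bias and variance of the window average, derives tail bounds for both components, and merges them into a confidence interval. It then splits the regret according to whether that interval is valid. One step also needs more than the stated hypotheses: Appendix A.7 of [UEP] uses a sub-Gaussian tail for the predictor, for which only a second moment is assumed.

This raises a question: *does the regret bound need a valid confidence interval at all?* We show that it does not. Our contributions are:

1) **A short proof**: Lemma 1 and Theorem 1 obtain the bound from the minimizing property of the weight, the maximizing property of the chosen arm, and Jensen's inequality. 2) **A sharper bound**: the factor $K\sqrt{\log(KT)}$ in front of $(KT)^{(d+1)/(2d+1)}$ becomes $\sqrt K+\sqrt{\log(KT)}$. 3) **Estimated weights**: Theorem 2 gives the same rate when the weights are computed from data. This extension is not needed for the original theorem.

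## 2 Related Work

**Non-stationary MAB:** The algorithm, the assumptions and the target bound are due to [UEP], whose proof is the only earlier one we know. Sliding-window UCB was analyzed by Garivier & Moulines (2011). Wei & Srivastava (2018) let the window grow with time, and Cheung et al. (2019) treat drifting linear bandits. These analyses rest on confidence bounds. They also do not assume that every arm is explored, so our argument does not replace them.

**Forecast combination and moment bounds:** The tools we use are classical. The optimal weight is that of Bates & Granger (1969), who observed that the optimal combination is at least as accurate as either forecast; see also Wang et al. (2023). Bounding regret by the estimation errors at the chosen and optimal arms is standard in the analysis of $\varepsilon$-greedy (Foster & Rakhlin, 2023). Bounds on an expected maximum or range by a root sum of squares appear in Aven (1985) and are reviewed by Papadatos (2014). Section 5 uses the exponential maximal inequality argument (Boucheron et al., 2013, Section 2.5). Our contribution is the observation that the second-moment tools alone prove the UEP theorem.

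## 3 Problem Formulation

**Environment:** There are $K\ge2$ arms and $T$ rounds. Arm $i$ has mean $\mu_{i,t}\in[0,1]$ in round $t$. The learner pulls $I_t$ and receives $\mu_{I_t,t}+\xi_t$.

**Definition 1** (Drift and noise). *There are constants $C,d>0$ such that $|\mu_{i,t}-\mu_{i,s}|\le C((t-s)/t)^d$ for all $i$ and $s<t$. Given the past and $I_t=i$, the noise $\xi_t$ is $\mathcal N(0,\sigma_i^2)$, or more generally centered and sub-Gaussian with parameter $\sigma_i>0$.*

Fix $\delta\in(0,1)$ and write
$$\sigma=\max_i\sigma_i,\qquad L=\log(4KT/\delta),\qquad \rho_t=K^{\frac{d+1}{2d+1}}\,t^{-\frac d{2d+1}}.$$

**Estimation and arm selection:** The window length prescribed in [UEP] is
$$W_{i,t}=C_wK^{-\frac1{2d+1}}t^{\frac{2d}{2d+1}}=C_wK/\rho_t^2. \tag{1}$$
Let $N_{i,t}$ count the pulls of arm $i$ in rounds $s$ with $t-W_{i,t}\le s<t$. Let $\hat\mu^{\rm esti}_{i,t}$ be the average reward of these pulls, and let $\hat\mu^{\rm pred}_{i,t}$ be the output of the predictor.

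**Definition 2** (UEP index). *In round $t$, UEP pulls an arm maximizing $\hat\mu_{i,t}+CB_{i,t}$, where*
$$\hat\mu_{i,t}=(1-\lambda_{i,t})\hat\mu^{\rm esti}_{i,t}+\lambda_{i,t}\hat\mu^{\rm pred}_{i,t},\qquad CB_{i,t}=\sqrt{\frac{2\sigma_i^2L}{N_{i,t}}}+\beta_{i,t}\rho_t,$$
$$\beta_{i,t}=(1-\lambda_{i,t})C_{e1}+\lambda_{i,t}C_{e2},\qquad C_{e1}^2=\frac{\sigma_i^2}{C_{ge}C_w}+\frac{C^2C_w^{2d}}{(d+1)^2C_{ge}^2},\qquad C_{e2}^2=\frac{C_p}{C_{ge}C_w}.$$

The constants $C_p$ and $C_{ge}$ come from the assumptions in Section 4. We write $e_{i,t}=\hat\mu_{i,t}-\mu_{i,t}$, and define $e^{\rm esti}_{i,t}$ and $e^{\rm pred}_{i,t}$ in the same way.

**Definition 3** (Optimal weight). *The weight $\lambda_{i,t}$ is optimal if, for the window in use, it minimizes*
$$\lambda\mapsto\mathbb E\big[((1-\lambda)e^{\rm esti}_{i,t}+\lambda e^{\rm pred}_{i,t})^2\big].$$

Equation (5) of [UEP] is the vertex of this quadratic. The minimum may be taken over $\mathbb R$, or over $[0,1]$, which clips the vertex. The proof is the same in both cases.

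**Constants:** As in the regret theorem of [UEP] (its Appendix A.8), the index uses the true $d$, and the coefficients $C_w$ and $\beta_{i,t}$ are of constant order. We need only constants $a,b>0$ with
$$C_w\ge a,\qquad |\beta_{i,t}|\le b. \tag{2}$$
This is immediate for a fixed $C_w$ and weights in $[0,1]$, or in any fixed bounded interval. Appendix A.1 checks (2) for the weight-dependent formula for $C_w$ that also appears in [UEP]. Appendix A.2 shows that the theorem would be false with unbounded $\beta_{i,t}$. Implied constants may depend on the model constants and on $\delta$, but not on $K$ or $T$.

**Objective:** The regret is $R(T)=\sum_{t=1}^T\Delta_t$, where $\Delta_t=\max_i\mu_{i,t}-\mu_{I_t,t}\le1$.

## 4 Theory

We use the two assumptions of [UEP], for every arm $i$.

**Assumption 1** (Predictor effectiveness). *For a constant $C_p>0$, $\ \mathbb E[(e^{\rm pred}_{i,t})^2]\le C_p\,\mathbb E[N_{i,t}^{-1}]$.*

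**Assumption 2** (Guaranteed exploration). *For a constant $C_{ge}>0$, $\ N_{i,t}\ge C_{ge}W_{i,t}/K$ almost surely.*

In [UEP], the right side of Assumption 1 is the random quantity $C_pN_{i,t}^{-1}$. That version implies ours, whether it is read almost surely or conditionally on $N_{i,t}$.

Assumption 2 cannot hold before every arm has been pulled. We therefore fix any constant $\rho_0>0$ and require the assumptions only in rounds with $\rho_t\le\rho_0$. In the earlier *start-up rounds*, the learner may act arbitrarily. This only weakens the hypotheses. Put $c=aC_{ge}$.

### 4.1 Quantifying the Mixed Error

**Lemma 1** (Mixed error). *Under Assumptions 1 and 2, if $\rho_t\le\rho_0$ and $\lambda_{i,t}$ is optimal, then*
$$N_{i,t}\ge c/\rho_t^2\qquad\text{and}\qquad \mathbb E[e_{i,t}^2]\le\mathbb E[(e^{\rm pred}_{i,t})^2]\le C_p\rho_t^2/c.$$

*Proof.* The first inequality is Assumption 2 combined with (1) and (2). The second holds because $\lambda=1$ is a candidate in Definition 3. The third follows from the first and Assumption 1. $\square$

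### 4.2 Regret Bound

**Theorem 1.** *Under Assumptions 1 and 2, UEP with the parameters of Section 3 and optimal weights satisfies*
$$\mathbb E[R(T)]\le2\Gamma\,(KT)^{\frac{d+1}{2d+1}},\qquad \Gamma=\sqrt{\frac{2C_pK}{c}}+\sigma\sqrt{\frac{2L}{c}}+2b+\frac1{\rho_0}.$$
*In particular, $\mathbb E[R(T)]=O\big(K^{\frac{3d+2}{2d+1}}T^{\frac{d+1}{2d+1}}\sqrt{\log(KT)}\big)$ for every $d>0$.*

*Proof.* Suppose that $\rho_t\le\rho_0$, and let $j$ be a best arm in round $t$. The index of $I_t$ is at least that of $j$, so
$$\Delta_t\le(e_{I_t,t}-e_{j,t})+(CB_{I_t,t}-CB_{j,t}). \tag{3}$$
Since $(x-y)^2\le2x^2+2y^2$, the first bracket is at most $(2\sum_ie_{i,t}^2)^{1/2}$. By Jensen's inequality and Lemma 1, its mean is at most $\sqrt{2C_pK/c}\,\rho_t$. By (2) and $N_{i,t}\ge c/\rho_t^2$, the second bracket is at most $(\sigma\sqrt{2L/c}+2b)\rho_t$.

Hence $\mathbb E[\Delta_t]\le\Gamma\rho_t$. This also holds in start-up rounds, where $\Delta_t\le1<\rho_t/\rho_0$. Summing over $t$ gives
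$$\mathbb E[R(T)]\le\Gamma K^{\frac{d+1}{2d+1}}\int_0^Tx^{-\frac d{2d+1}}\,dx\le2\Gamma\,(KT)^{\frac{d+1}{2d+1}}.$$
The last claim follows from $\Gamma=O(\sqrt K+\sqrt{\log(KT)})$ and $1+\frac{d+1}{2d+1}=\frac{3d+2}{2d+1}$. $\square$

This completes the proof of Theorem 1 of [UEP]. The bonus $CB_{i,t}$ only has to be small, and it need not cover the estimation error. The errors may depend on one another and on the chosen arm in any way.

The proof never uses Definition 1, which shows how much the two assumptions already contain. For fixed $K$ and $C_w$, Assumption 2 gives each arm a constant share of every late window. That forces linear regret if some arm stays suboptimal by a fixed margin, so on such an instance the assumptions cannot both hold for large $T$. The theorem, here as in [UEP], is therefore a conditional guarantee. It is not a worst-case bound over all environments satisfying Definition 1.

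## 5 The Method with Estimated Weights

The theorem of [UEP] concerns exact optimal weights, while its Algorithm 1 computes weights from estimated MSEs. We now show that the rate holds for any rule that returns weights in $[0,1]$.

Let $C_w$ be either fixed or given by the weight-dependent formula (5) below, in which case the windows may be random. In both cases, Appendix A.1 gives (2) and a constant $h$ such that
$$(1-\lambda_{i,t})C_w^d\le h. \tag{4}$$

**Theorem 2.** *Under Definition 1 and Assumptions 1 and 2, Theorem 1 holds for arbitrary data-dependent weights in $[0,1]$, with $\Gamma$ replaced by $\Gamma+2\sigma\sqrt{2L/c}+2Ch/K$.*

*Proof.* Fix $t$ with $\rho_t\le\rho_0$, and put $n=c/\rho_t^2$ and $\theta=\sigma^{-1}\sqrt{2L/n}$. The bounds $N_{i,t}\ge n$ and $\mathbb E[(e^{\rm pred}_{i,t})^2]\le C_p/n$ in Lemma 1 did not use optimality, so they still hold.

For $1\le i\le K$ and $1\le u\le t$, define
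$$Y^{\pm}_{i,u}=\sum_{s=u}^{t-1}\mathbf 1\{I_s=i\}\Big(\pm\theta\xi_s-\frac{\theta^2\sigma^2}{2}\Big).$$
Conditioning on one round at a time gives $\mathbb E[\exp Y^\pm_{i,u}]\le1$. Let $Y$ be the maximum of these $2Kt$ variables. The empty sum at $u=t$ shows that $Y\ge0$. By Jensen's inequality,
$$\mathbb E[Y]\le\log\mathbb E[\exp Y]\le\log(2Kt)\le L.$$

The window of each arm starts at some $u$ and contains at least $n$ pulls of that arm. The average noise of those pulls is therefore at most
$$Z=\frac{Y}{\theta n}+\frac{\theta\sigma^2}{2}$$
in absolute value, and $\mathbb E[Z]\le\sigma\sqrt{2L/c}\,\rho_t$.

Every mean of arm $i$ in its window is within $C(W_{i,t}/t)^d=CC_w^d\rho_t/K$ of $\mu_{i,t}$. By (4),
$$|e_{i,t}|\le Z+Ch\rho_t/K+|e^{\rm pred}_{i,t}|.$$
So the first bracket in (3), which vanishes when $I_t=j$, is at most
$$2Z+2Ch\rho_t/K+\Big(2\sum_i(e^{\rm pred}_{i,t})^2\Big)^{1/2}.$$
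The last term has mean at most $\sqrt{2C_pK/c}\,\rho_t$. The second bracket, the start-up rounds and the sum over $t$ are handled exactly as in Theorem 1. $\square$

Algorithm 1 of [UEP] also updates an estimate of $d$ by an unspecified rule. That step lies outside both the original theorem and ours.

## 6 Conclusion

The UEP regret bound follows from two comparisons: the optimal weight against the weight $1$, and the chosen arm against a best arm. This removes the confidence analysis, together with its unproved tail bound for the predictor, and improves the dependence on $K$. One maximal inequality extends the result to estimated weights.

## References

[UEP] *UEP: Unifying Estimation and Prediction for Non-stationary Multi-armed Bandits.* Manuscript, authors not listed.

T. Aven. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *Journal of Applied Probability*, 22(3), 1985.

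J. M. Bates and C. W. J. Granger. The combination of forecasts. *Operational Research Quarterly*, 20(4), 1969.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press, 2013.

W. C. Cheung, D. Simchi-Levi, and R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019. arXiv:1810.03024.

D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011. Earlier version: arXiv:0805.3415.

N. Papadatos. Maximizing the expected range from dependent observations under mean-variance information. arXiv:1405.6884, 2014.

X. Wang, R. J. Hyndman, F. Li, and Y. Kang. Forecast combinations: an over 50-year review. *International Journal of Forecasting*, 39(4), 2023. arXiv:2205.04216.

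L. Wei and V. Srivastava. On abruptly-changing and slowly-varying multiarmed bandit problems. arXiv:1802.08380, 2018.

## A Derivation

### A.1 The Window Coefficient

Appendix A.5 of [UEP] proposes, for $\lambda_{i,t}\in[0,1)$, the value
$$C_w^{2d+1}=\frac{\kappa v}{1-\lambda_{i,t}},\qquad \kappa=\frac{C_{ge}(d+1)^2}{2dC^2},\qquad v=(1-\lambda_{i,t})\sigma_i^2+\lambda_{i,t}C_p. \tag{5}$$
This value diverges as $\lambda_{i,t}\to1$, but our constants stay uniform in the weight.

**Lemma 2.** *For weights in $[0,1]$, conditions (2) and (4) hold if $C_w$ is fixed or is given by (5).*

*Proof.* For fixed $C_w$, take $a=C_w$ and $h=C_w^d$.

In (5), $v$ lies between $v_-=\min(C_p,\min_i\sigma_i^2)$ and $v_+=\max(C_p,\sigma^2)$. Hence
$$C_w\ge a:=(\kappa v_-)^{\frac1{2d+1}},\qquad (1-\lambda_{i,t})C_w^d=\frac{\kappa v}{C_w^{d+1}}\le h:=\frac{\kappa v_+}{a^{d+1}}.$$

In both cases, $\sqrt{x+y}\le\sqrt x+\sqrt y$ gives
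$$0\le\beta_{i,t}\le b:=\frac{\sigma+\sqrt{C_p}}{\sqrt{aC_{ge}}}+\frac{Ch}{(d+1)C_{ge}}.\qquad\square$$

### A.2 Unbounded Weights

The proof in [UEP] absorbs $\beta_{i,t}$ into its $O(\cdot)$ notation. The following example shows that a bound such as (2) is a necessary part of the statement.

**Lemma 3.** *If the weights are optimal over $\mathbb R$ and $\beta_{i,t}$ is unrestricted, then Assumptions 1 and 2 permit linear regret.*

*Proof.* Take two arms with constant means $3/4$ and $1/4$ and noise $\mathcal N(0,\sigma^2)$. Set $C_w=\rho_0=1$ and $C_{ge}=1/2$. Choose $C_p\ge\sigma^2$ large enough that $C_{e2}>C_{e1}$. Let the learner alternate between the arms in the start-up rounds. We construct a predictor, tailored to this instance, under which the alternation continues.

Suppose that $\rho_t\le1$ and that the pulls before round $t$ alternate deterministically. Then $2\le W_{i,t}<t$, so $N_{i,t}\ge\lfloor W_{i,t}/2\rfloor\ge W_{i,t}/4$. This is Assumption 2.

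Define the predictor by $e^{\rm pred}_{i,t}=\eta_{i,t}e^{\rm esti}_{i,t}$, with a deterministic $\eta_{i,t}\in[0,1)$. Its MSE is at most $\sigma^2/N_{i,t}$, so Assumption 1 holds. The optimal weight is $1/(1-\eta_{i,t})$, and it makes $e_{i,t}=0$. The index of arm $i$ is then deterministic, and it tends to infinity as $\eta_{i,t}\to1$.

Take $\eta_{i,t}=0$ for the arm just pulled, and $\eta_{i,t}$ close enough to $1$ for the other arm. UEP then switches arms. By induction it alternates throughout, and $R(T)\ge\lfloor T/2\rfloor/2$. $\square$
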